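# On the Cost of Reusing Options in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical planner computes a library of options for a subMDP once and uses it in every copy of that subMDP. Errors compound from copy to copy, so a library intended for larger problems has to be larger. We determine by how much. Consider finite-horizon MDPs with expected horizon at most $H$ and at most $N$ exit states in total, whose subMDPs have at most $d$ exits each. For fixed $d\ge 3$, the worst-case number of options per start state needed to lose at most $\epsilon H$ is of order
$$\epsilon^{-(d-1)/2}\,\min\{H^{1/4},N^{1/6}\}^{d-2}.$$
For $d=2$ it is of order $\epsilon^{-1/2}\log\min\{H,N\}$. The upper bound is constructive, and the matching lower bound holds for arbitrary options. With three exits, existing techniques give libraries of size $N^3$, or at best $N$, while the correct order is $N^{1/6}$. The exponent has the same origin as the cube-root law for the overhang of a stack of blocks.

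## 1 Introduction

Options [Sutton et al., 1999] let an agent solve a recurring sub-problem once and keep the solution. Wen et al. [2020] made this precise for Markov decision processes (MDPs) that split into repeated subMDPs. Their algorithm, Planning with Exit Profiles (PEP), assigns hypothetical values to the exits of a subMDP, stores an optimal option for each assignment, and plans with the stored options. They bound its loss by the error in one subMDP times the total number of exit states. To keep this bound fixed as the MDP grows, the library must be refined. With the grid of exit profiles that they propose, it then holds more options than there are subMDPs to use them in.

This raises a question about reuse itself: *how fast must a library grow with the size of the MDPs in which it will be used?* The answer is much smaller than a uniform local tolerance suggests. A choice between exits matters only to the extent that their values differ. We show that in a finite-horizon MDP with $N$ exit states, the value differences met during an episode add up to only $O(HN^{1/3})$ in expectation. A library can be designed around this fact.

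**Contributions:** First, we introduce a local criterion for option libraries under which errors do not grow with the number of subMDPs visited. Second, we construct small libraries that meet the criterion, using a number of local optimization problems comparable to the size bound. Finally, we prove matching lower bounds. Together these results determine the worst-case library size, up to constants depending on $d$, jointly in the accuracy, the horizon and the number of exit states.

## 2 Problem formulation

We work in the model of Wen et al. [2020]. An MDP $\mathcal M$ has finitely many states and actions, rewards in $[0,1]$, an initial state $s_0$ and a terminal state $s_e$. From any state and under any policy, the expected termination time is at most $H$. The optimal value function $V^*$ therefore lies in $[0,H]$. The model also requires the termination time to be bounded with probability one under every policy. This excludes reachable cycles, so we take the transition graph to be acyclic.

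A partition of the non-terminal states induces subMDPs $\mathcal M_i$. The exit set $\mathcal E_i$ consists of the states outside the $i$th part that can be reached from it in one step, and $\mathcal E=\cup_i\mathcal E_i$. An *option* is a policy for a subMDP that runs until an exit is reached. An *exit profile* is a vector $J\in\mathbb R^{\mathcal E_i}$. It induces an option that maximizes the expected internal reward plus the value $J_e$ of the exit reached.

The high-level MDP has state space $\mathcal E\cup\{s_0\}$, and its actions are the stored options. We write $\tilde\pi$ for an optimal high-level policy and call $V^*(s_0)-V^{\tilde\pi}(s_0)$ the *planning loss*. A partitioned MDP is **$(d,H,N)$-admissible** if it satisfies the assumptions above, $|\mathcal E_i|\le d$ for all $i$, and $|\mathcal E|\le N$.

## 3 Defining reusable libraries

A reusable library is chosen without seeing the MDP that surrounds the subMDP.

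**Definition 1 (Library Size)** *A **library rule** maps each subMDP with labeled exits, together with a start state, to a finite set of options. The rule may depend on $d,H,N,\epsilon$, and it gives identical copies identical libraries. Let $X_d(H,N,\epsilon)$ be the least $X$ such that some rule with libraries of size at most $X$ has planning loss at most $\epsilon H$ in every $(d,H,N)$-admissible MDP.*

Thus $X_d$ is the number of actions needed at each high-level state. The parameters $H$ and $N$ turn out to matter only through
$$\kappa=\min\{H^{1/2},\,N^{1/3}\}.$$

**Theorem 1 (Cost of Reuse)** *Let $d\ge2$, $0<\epsilon\le(100d)^{-2}$ and $\kappa\ge 6d$. Then*
$$X_d(H,N,\epsilon)=\begin{cases}\Theta\big(\epsilon^{-1/2}\log\kappa\big)&\text{if } d=2,\\[2pt] \Theta_d\big(\epsilon^{-(d-1)/2}\,\kappa^{(d-2)/2}\big)&\text{if } d\ge3.\end{cases}$$
*The upper bound is attained by options induced by exit profiles. The lower bound holds for arbitrary randomized options, even with two actions and one start state per subMDP.*

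Neither bound involves the number of states in a subMDP. Section 4 proves the upper bound and Section 5 the lower bound, with details in the appendices.

## 4 Near-Optimal Planning with Small Libraries

In this section rewards are divided by $H$, so that $V^*\in[0,1]$. We add unreachable exits where needed so that each subMDP has exactly $d$.

### 4.1 Movement of the Value along an Episode

**Lemma 1** *Consider a finite acyclic Markov chain that starts at $s_0$ and ends at $s_e$. Let $V$ map its states to $[0,1]$, with $V(s_e)=0$. For $s\ne s_e$, let $q_s$ be the probability of visiting $s$, and let $\xi_s$ be the change in $V$ over one transition from $s$. If $\delta_s=-\mathbb E[\xi_s]\ge0$ for all such $s$, then*
$$\sum_s q_s\delta_s=V(s_0),\qquad \sum_s q_s\,\mathbb E[\xi_s^2]\le2,\qquad \sum_s q_s^2\,\mathbb E|\xi_s|\le 2.$$

The proof is in Appendix A.1. The first two relations are standard. The third uses acyclicity and adapts an argument of Paterson et al. [2009]. It says that a chain cannot move the value far while staying concentrated on few states. If there are at most $N$ non-terminal states, Hölder's inequality gives
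$$\sum_s q_s\mathbb E|\xi_s|\le\sum_s\big(q_s\mathbb E[\xi_s^2]\big)^{1/3}\big(q_s^2\,\mathbb E|\xi_s|\big)^{1/3}\le(4N)^{1/3}.$$

### 4.2 Performance of Accurate Libraries

Fix a subMDP and a start state. The *outcome* of an option is $z=(r,p)$, where $r$ is its expected reward and $p$ is its exit distribution. The outcomes form a polytope $C$ whose vertices are attained by deterministic policies. For an exit profile $J$, let $v=\max_{(r,p)\in C}(r+p\cdot J)$ and define
$$\ell_J(z)=v-r-p\cdot J,\qquad a_J(z)=\sum_e p_e|J_e-v|,\qquad \sigma_J^2(z)=\sum_e p_e(J_e-v)^2 .$$
We compare the local loss $\ell_J$ with the *budget*
$$w_J(z)=r+\sigma_J^2(z)+\sqrt{a_J(z)/\kappa^{3}}+\kappa^{-3}.$$

**Definition 2 (Accurate Library)** *A library is **$\gamma$-accurate** if, for every $J\in[0,1]^d$, some convex combination $z$ of its outcomes satisfies $\ell_J(z)\le\gamma\, w_J(z)$.*

Each term of the budget has a bounded expected sum over an episode. This gives the following guarantee (Appendix A.2).

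**Proposition 1** *If all libraries are $\gamma$-accurate, the planning loss in any $(d,H,N)$-admissible MDP is at most $6\gamma$, that is, $6\gamma H$ in the original units.*

### 4.3 Constructing Accurate Libraries

The following heuristic explains the exponents. In the hardest case, exit values differ by about $1/\kappa$, while rewards and budgets are about $1/\kappa^2$. Up to a shift, a profile has $d-1$ degrees of freedom. Of these, $d-2$ describe the direction of the differences between exits, and they require relative error $\epsilon/\kappa$. The remaining one trades exits against reward and requires only relative error $\epsilon$. Convexity reduces the number of options to the square root of the resulting grid size.

Algorithm 1 does this at all scales at once. Given a reference exit, it writes outcomes as $z=(z_0,\dots,z_{d-1})\in[0,1]^d$, where $z_0=r$ and the other coordinates are the probabilities of the non-reference exits.

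---

**Algorithm 1:** Library construction for $d\ge3$

**Input:** outcome polytope $C$, parameters $\kappa$ and $\gamma$

**for** each reference exit, index $i\in\{0,\dots,d-1\}$, sign $\varsigma\in\{-1,1\}$, and integer powers of two $\lambda,Z_0,\dots,Z_{d-1}$ satisfying
$$Z_0\le Z_j\le1\ \ \forall j,\qquad 1\le\lambda\le2\kappa^3Z_0,\qquad \lambda^2Z_0\le4Z_i \tag{1}$$
**do**

1. Set $\mu_j=\min\{\lambda,\sqrt{Z_j/Z_0}\}$ for $j\neq i$.
2. For each $g=(g_j)_{j\ne i}$ with $g_j\in[-3,3]\cap\sqrt{\gamma/(d\mu_j)}\,\mathbb Z$, find a maximizer over $C$ of
$$F(z)=\varsigma\lambda\,\frac{z_i}{Z_i}-\frac12\sum_{j\ne i}\mu_j\Big(\frac{z_j}{Z_j}-g_j\Big)^2 .$$
3. Write each maximizer at which $\partial F/\partial z_0>0$ as a convex combination, with positive weights, of at most $d+1$ vertices of $C$. Store an option for each of these vertices.

**Return:** the stored options

---

Each maximization is a convex quadratic program in the occupancy measure of the subMDP. For $d=2$ we use binary searches over exit profiles instead.

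**Proposition 2** *Let $\kappa\ge2$ and $0<\gamma\le(4d)^{-2}$. Every subMDP and start state have a $4\gamma$-accurate library of options induced by exit profiles, with the following size.*

- *For $d\ge3$, the size and the number of quadratic programs solved are both $O_d(\gamma^{-(d-1)/2}\kappa^{(d-2)/2})$.*
- *For $d=2$, the size is $O(\gamma^{-1/2}\log\kappa)$, and each option is found by solving the subMDP $O(\log(\kappa/\gamma))$ times.*

Appendix A.3 contains the proof. With $\gamma=\epsilon/24$, Propositions 1 and 2 give the upper bound in Theorem 1.

## 5 Lower Bounds on Library Size

Let $m=\lfloor\kappa/(6d)\rfloor\ge1$. Call a subMDP *simple* if it has one start state, lasts at most two steps, and pays at most $1$ along every path.

To *rescale* an MDP or subMDP, multiply its rewards by $H/12$, and pay each resulting reward $\rho>1$ in equal parts over $\lceil\rho\rceil$ consecutive steps inside the same subMDP. Rescaling introduces no new decisions, so we identify the options before and after it. The quantities $r$, $\ell_J$ and $\sigma_J^2$ below refer to the subMDP before rescaling.

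### 5.1 Amplifying a Local Error

**Proposition 3** *Consider a library for a simple subMDP with $d$ exits, and let $0<\gamma\le1$. Suppose that for some $J\in[0,1]^d$, every outcome $z=(r,p)$ of the library satisfies*
$$\ell_J(z)\ge\gamma\big(r+\sigma_J^2(z)+m^{-2}\big).\tag{2}$$
*Then the library has planning loss at least $\gamma H/48$ in some $(d,H,N)$-admissible MDP. This MDP consists of copies of the rescaled subMDP and of subMDPs without decisions.*

The construction (Appendix B.1) arranges $O(m^3)$ copies in $m^2$ layers. Every copy faces the profile $J$ up to a shift, so the same error is made at every visit.

### 5.2 Hard SubMDPs

**Proposition 4** *Let $0<\gamma\le1/(200d^2)$. There are a constant $c_d>0$, depending only on $d$, and a simple subMDP with two actions and $d$ exits with the following property. Any library with fewer than $c_d\gamma^{-(d-1)/2}m^{(d-2)/2}$ options (for $d\ge3$), or fewer than $c_2\gamma^{-1/2}\log(2m)$ options (for $d=2$), satisfies (2) for some $J\in[0,1]^d$.*

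This is proved in Appendix B.2. Take $\gamma=50\epsilon$ and apply any library rule to the rescaled version of this subMDP. If the library is smaller than the stated bound, Proposition 3 gives a planning loss above $\epsilon H$. This completes the proof of Theorem 1.

The cube root in $\kappa$ depends on acyclicity. If cycles between subMDPs are allowed and only the expected horizon is bounded, the lower bound holds with $\min\{H^{1/2},N\}$ in place of $\kappa$ (see the end of Appendix B.1).

## 6 Summary of Results

| library | options per start state | $d=2$ | $d=3$ |
|---|---|---|---|
| grid of exit profiles [Wen et al., 2020] | $O_d((N/\epsilon)^d)$ | $N^2$ | $N^3$ |
| uniform polytope approximation (Section 7) | $O_d((\min\{H,N\}/\epsilon)^{(d-1)/2})$ | $N^{1/2}$ | $N$ |
| this paper, upper and lower bound | $\Theta_d(\epsilon^{-(d-1)/2}\kappa^{(d-2)/2})$ for $d\ge3$ | $\log N$ | $N^{1/6}$ |

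Table 1: Library sizes for planning loss $\epsilon H$. The last two columns show the growth in $N$ when $\epsilon$ is fixed and $H\ge N$.

Backward induction without a library solves one sub-problem for each of up to $N$ high-level states. For fixed $\epsilon$ and $H\ge N^{2/3}$, Theorem 1 shows that libraries of size $o(N)$ always exist if and only if $d\le7$. Given libraries of size $X$, the high-level MDP is solved in one backward pass with $O(dXN)$ operations. If these libraries are used within posterior sampling, the planning term in the regret bound of Wen et al. [2020] is at most $\epsilon HT$ over $T$ episodes.

## 7 Related work

Grids of exit values go back to Hauskrecht et al. [1998]. Parr [1998] builds policy caches adaptively, by searching for the exit values at which the current cache performs worst. Watanabe et al. [2024a,b] approximate and cache Pareto curves of subMDPs for model checking. The a priori guarantees of Hauskrecht et al., Parr, and Wen et al. multiply a uniform local error by an effective horizon or by $|\mathcal E|$. Lobel and Parr [2024] determine exactly how uniform model errors compound, including for options. Our improvement comes from making the local errors non-uniform.

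Dudley [1974] and Bronshteyn and Ivanov [1975] showed that a convex body of unit diameter in $\mathbb R^d$ is approximated within $\delta$ by a polytope with $O_d(\delta^{-(d-1)/2})$ facets or vertices, respectively. Applying the vertex bound to $C$, with $\delta$ of order $\epsilon/\min\{H,N\}$, gives the second row of Table 1. This is the best bound we know how to obtain directly from earlier work, and we know of no earlier lower bound in $H$ or $N$. The quadratic programs in Algorithm 1 are a rescaled form of the nearest-point construction in those papers. Logarithmic scales like the one we use for two exits are familiar from approximate convex Pareto sets [Diakonikolas and Yannakakis, 2008].

The second bound in Lemma 1 is a version of the total-variance argument used by Azar et al. [2013]. The third uses the *spread* of a distribution. Paterson et al. [2009] combined the spread with the second moment to prove that $n$ blocks can overhang a table by only $O(n^{1/3})$, and Florescu et al. [2018] study the corresponding problem of moving mass on graphs. We apply this potential to value functions, with high-level states in the role of blocks.

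## 8 Concluding Remarks

The cost of reusing a subMDP grows logarithmically with the size of the problem when there are two exits, and by a factor $\min\{H^{1/4},N^{1/6}\}$ for each further exit. We have not optimized the constants depending on $d$. The lower bound concerns libraries fixed in advance, whose options run until they exit. It remains open how much can be saved by interrupting options, or by adding a few of them after the surrounding MDP is revealed.

## Broader Impact

The results are mathematical and concern the resources needed for planning. We see no specific societal risk arising from them.

# Appendices

## A Proofs for Section 4

### A.1 Proof for Lemma 1

Each state is visited at most once. Telescoping $V$ and $V^2$ along the trajectory gives
$$\sum_s q_s\delta_s=V(s_0)\le1,\qquad \sum_s q_s\big(\mathbb E[\xi_s^2]-2V(s)\delta_s\big)=-V(s_0)^2\le0 .$$
The first two claims follow.

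For the third, mark the non-terminal states one at a time, in topological order. At any stage, let $\rho$ be the law of $V$ at the first unmarked state of the trajectory, and define its spread
$$S=\iint|x-y|\,d\rho(x)\,d\rho(y).$$
At the beginning and at the end $\rho$ is a point mass, so $S=0$.

When $s$ is about to be marked, all its ancestors are marked, so it is the first unmarked state with probability $q_s$. Marking it replaces a mass $q_s$ at $V(s)$ by $q_s$ times the law of $V(s)+\xi_s$. Let $\xi_s'$ be an independent copy of $\xi_s$. By Jensen's inequality, for every $y$,
$$\mathbb E|V(s)+\xi_s-y|\ge|V(s)-y|-\delta_s,\qquad \mathbb E|\xi_s-\xi'_s|\ge\mathbb E|\xi_s|-\delta_s .$$
Hence the change in $S$ is at least
$$q_s^2\big(\mathbb E|\xi_s|-\delta_s\big)-2q_s(1-q_s)\delta_s\ \ge\ q_s^2\,\mathbb E|\xi_s|-2q_s\delta_s .$$
The changes sum to zero, so $\sum_s q_s^2\,\mathbb E|\xi_s|\le2\sum_sq_s\delta_s\le2$. **q.e.d.**

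### A.2 Proof for Proposition 1

At each non-terminal high-level state $s$, let $J$ be the restriction of $V^*$ to the exits of its subMDP. Then $v=V^*(s)$. Randomize over the library so as to obtain an outcome with $\ell_J\le\gamma w_J$, and write $r_s,\ell_s,a_s,\sigma_s^2,w_s$ for the associated quantities.

This policy defines an acyclic chain with at most $N$ non-terminal states. Lemma 1 applies with $V=V^*$ and
$$\delta_s=r_s+\ell_s,\qquad \mathbb E|\xi_s|=a_s,\qquad \mathbb E[\xi_s^2]=\sigma_s^2 .$$
The policy earns $\sum_s q_sr_s$, so its loss is $\sum_s q_s\ell_s\le\gamma\sum_s q_sw_s$. Since $\tilde\pi$ does at least as well, it suffices to show that $\sum_sq_sw_s\le6$.

Lemma 1 gives $\sum_s q_s(r_s+\sigma_s^2)\le3$. For the other two terms of the budget there are two cases.

- If $\kappa^3=N$, then Cauchy–Schwarz gives $\sum_s q_s\sqrt{a_s/N}\le(\sum_s q_s^2a_s)^{1/2}\le\sqrt2$. Also $\sum_s q_s/N\le1$.
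- If $\kappa^2=H$, then $\sum_s q_s\le\kappa^2$, because each visit takes at least one step. By the weighted AM–GM inequality, $\sqrt{a_s/\kappa^3}\le\frac14a_s^2+\frac34\kappa^{-2}$, and $a_s^2\le\sigma_s^2$. The two terms therefore contribute at most $\frac12+\frac34+1$.

In both cases the total is at most $6$. **q.e.d.**

### A.3 Proof for Proposition 2

We first analyze Algorithm 1 for $d\ge3$, and then treat $d=2$.

**Size.** Condition (1) implies $\lambda\le2\kappa$. Fix $\lambda$, the reference exit, $i$ and $\varsigma$, and let $\Lambda=1+\log_2(2\kappa/\lambda)$. Since $\lambda/(2\kappa^3)\le Z_0\le4/\lambda^2$, there are $O(\Lambda)$ choices of $Z_0$. Fix one.

Because $\lambda^2Z_0/4\ge(\lambda/2\kappa)^3$, the interval $[\lambda^2Z_0/4,1]$ contains $O(\Lambda)$ powers of two. This bounds the number of choices of $Z_i$. For $j\notin\{0,i\}$ it also gives
$$\sum_{Z_j}\sqrt{\mu_j}=O(\sqrt\lambda\,\Lambda),$$
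since the terms with $Z_j<\lambda^2Z_0/4$ form a geometric series with sum $O(\sqrt\lambda)$.

The number of grid points $g$ is $O_d(\gamma^{-(d-1)/2}\prod_{j\ne i}\sqrt{\mu_j})$. If $i\ne0$ then $\mu_0=1$, and if $i=0$ then $\lambda\le2$. In either case, the number of programs for this $\lambda$ is
$$O_d\big(\gamma^{-(d-1)/2}\lambda^{(d-2)/2}\Lambda^d\big).$$
As $d\ge3$, the sum over powers of two $\lambda\le2\kappa$ is $O_d(\gamma^{-(d-1)/2}\kappa^{(d-2)/2})$.

**Exit profiles.** Let $z'$ be a maximizer retained in step 3. It maximizes the linear function $z\mapsto\nabla F(z')\cdot z$ over $C$, and so does each vertex in its decomposition. For such a vertex, add a small positive multiple of a linear function that is maximized only at that vertex. The vertex becomes the unique maximizer, and the coefficient of $z_0$ stays positive. Dividing by that coefficient gives an exit profile whose induced option has this vertex as its outcome.

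**Choice of scales.** Fix $J\in[0,1]^d$ and an optimal outcome $z^*$. Take as reference an exit whose value is closest to $v$, and label it $0$. Put $u_0=1$ and $u_j=J_j-J_0$ for $j\ge1$. Then $\ell_J(z)=u\cdot(z^*-z)$, all $|u_j|\le1$, and $|u_j|\le2|J_j-v|$ for $j\ge1$. Consequently,
$$\bar w(z):=\max\Big\{\kappa^{-3},\ \max_{j\ge0}u_j^2z_j,\ \max_{j\ge1}\sqrt{|u_j|z_j/\kappa^3}\Big\}\le4w_J(z).\tag{3}$$

Let $W=\bar w(z^*)\in[\kappa^{-3},1]$, and let $Z_j$ be the least power of two that is at least $\max\{z_j^*,W\}$. Then $W\le Z_0<2W$ and $Z_0\le Z_j\le1$. The definition of $W$, together with $W\le\kappa^3W^2$, gives
$$u_j^2Z_j\le2W,\qquad |u_j|Z_j\le2\kappa^3W^2\qquad\text{for all } j.$$
The numbers $b_j=u_jZ_j/W$ therefore satisfy
$$b_0\ge1,\qquad b_j^2\le4Z_j/Z_0,\qquad |b_j|\le2\kappa^3Z_0 .$$
Choose $i$ to maximize $|b_i|$, let $\varsigma$ be the sign of $b_i$, and let $\lambda$ be the largest power of two not exceeding $|b_i|$. These choices satisfy (1).

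Set $c=\lambda b/|b_i|$, and note that $\lambda/|b_i|\in(\frac12,1]$. Then $c_i=\varsigma\lambda$ and $c_0>\frac12$. For $j\ne i$ we have $|c_j|\le\lambda$ and $|c_j|\le2\mu_j$.

**Accuracy.** Use the coordinates $y_j=z_j/Z_j$, and write $\|h\|_\mu^2=\sum_{j\ne i}\mu_jh_j^2$. For $j\ne i$, define $g_j^*=y_j^*+c_j/\mu_j\in[-2,3]$. The grid contains a point $g$ with $\|g-g^*\|_\mu\le\sqrt\gamma$.

Let $z'$ be the maximizer found for $g$, with coordinates $y'$. Let $c'$ be the gradient of $F$ with respect to $y$ at that point, and put $h=y^*-y'$. Then $c_i'=c_i$, and
$$c_j-c_j'=\mu_j(g_j^*-g_j-h_j)\qquad\text{for } j\ne i.$$
Optimality of $y^*$ gives $c\cdot h\ge0$, and optimality of $y'$ gives $c'\cdot h\le0$. Hence
$$0\le c\cdot h\le(c-c')\cdot h\le\sqrt\gamma\,\|h\|_\mu-\|h\|_\mu^2\le\gamma/4 .$$
It follows that $\|h\|_\mu\le\sqrt\gamma$ and $\ell_J(z')=W\,b\cdot h\le\gamma W/2$.

Since $\mu_j\ge1$, we have $|h_j|\le\sqrt\gamma$ for $j\ne i$. Moreover,
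$$\lambda|h_i|\le c\cdot h+\sum_{j\ne i}|c_jh_j|\le\gamma/4+(d-1)\lambda\sqrt\gamma .$$
Thus $|h_j|\le d\sqrt\gamma\le\frac14$ for every $j$.

We claim that $\bar w(z')\ge W/2$. This is immediate if $W=\kappa^{-3}$. Otherwise, some index $j$ attains the maximum in (3) at $z^*$, so that $u_j^2z_j^*=W$ or $|u_j|z_j^*=\kappa^3W^2\ge W$. Either way $z_j^*\ge W$. Then $y_j^*>\frac12$, so $z_j'\ge z_j^*/2$, which proves the claim. We conclude that
$$\ell_J(z')\le\gamma\bar w(z')\le4\gamma w_J(z').$$

Finally, $z'$ is retained in step 3. If $i=0$ then $c_0'=c_0>0$. If $i\ne0$ then $\mu_0=1$, and $c'_0\ge c_0-2\sqrt\gamma>0$.

**Two exits.** Let $\delta=\kappa^{-3}$. We treat separately the two choices of which exit has the higher value. Let $p$ be the probability of that exit, and let $x\in[0,1]$ be the difference in value. Up to a constant, the objective is $r+px$.

For each $x\in[0,1]\cap\gamma\delta\mathbb Z$, let $(r_x,p_x)$ be the outcome of the induced option, and put $\phi_x=r_x+\delta(2-p_x)\in[\delta,3]$. For grid points $x<x'$, optimality gives
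$$(p_{x'}-p_x)\,x\le r_x-r_{x'}\le(p_{x'}-p_x)\,x' .$$
So $p_{x'}\ge p_x$, and $\phi_x-\phi_{x'}\ge(p_{x'}-p_x)(x+\delta)\ge0$. The same inequalities show that either option, used at the other's profile, loses at most
$$(p_{x'}-p_x)(x'-x)\le\phi_{x'}\Big(\frac{\phi_x}{\phi_{x'}}-1\Big)\Big(\frac{x'+\delta}{x+\delta}-1\Big).\tag{4}$$

The function $\Phi(x)=\ln(x+\delta)-\ln\phi_x$ is increasing, and its range has length at most $\ln(6/\delta^2)$. Group the grid points by $\lfloor\Phi(x)/\sqrt\gamma\rfloor$, and store one option from each group. There are $O(\gamma^{-1/2}\log\kappa)$ groups. Each is an interval of grid points, so its endpoint can be found by binary search.

Within a group, the two ratios in (4) equal $e^{t_1}$ and $e^{t_2}$, with $t_1,t_2\ge0$ and $t_1+t_2\le\sqrt\gamma$. Hence (4) is at most $4t_1t_2\phi_{x'}\le\gamma\min\{\phi_x,\phi_{x'}\}$. The loss of a fixed option is $1$-Lipschitz in $x$, so rounding $x$ to the grid adds at most $\gamma\delta$. For every $J$, some stored outcome therefore has $\ell_J\le\gamma(r+3\delta)\le3\gamma w_J$. **q.e.d.**

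## B Proofs for Section 5

Throughout this appendix, $\eta=1/m$.

### B.1 Proof for Proposition 3

**Construction.** We describe the MDP before rescaling. Note that $v\in[0,2]$. Take one copy of the subMDP for each pair $(t,y)$ with $t\in\{0,\dots,m^2-1\}$ and $y\in(-1,1)\cap\eta\mathbb Z$. The episode starts in copy $(0,0)$. Add a corridor of $5m$ states that leads to $s_e$ and pays $\eta$ per step.

Exit $e$ of copy $(t,y)$ is a new state. It rounds $y+J_e-v$ at random, without bias, to an adjacent multiple $y'\in[-3,2]$ of $\eta$. If $|y'|<1$ and $t+1<m^2$, the agent moves to copy $(t+1,y')$. Otherwise it enters the corridor at the point from which the remaining reward is $3+y'$. Each rounding state and each corridor state is its own subMDP, with at most two exits and no decision.

By backward induction, the optimal value at the start of copy $(t,y)$ is $3+y$. The exits of that copy have values $J_e+3+y-v$, and all optimal values are at most $6$.

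**Admissibility.** The MDP is acyclic, and
$$|\mathcal E|\le2(d+1)m^3+5m+1\le6dm^3\le N.$$
Before rescaling, an episode has at most $3m^2+5m$ steps. Rescaling adds at most one step per unit of reward, hence at most $6\cdot H/12$ steps in expectation. The expected termination time is therefore at most $9m^2+H/2\le H$.

**Loss.** Fix any high-level policy. Let $\nu$ be the number of copies it visits, and let $y_\nu$ be the final value of $y'$. Every copy faces a shift of $J$, so the loss of the policy is $D=\mathbb E\sum\ell_J$, where the sum runs over the options used.

Consider one visit with outcome $z$. The increment $y'-y$ has mean $-(r+\ell_J)$ and second moment at most $\sigma_J^2+\eta^2/4$. Since $|y|<1$,
$$\mathbb E[y'^2]-y^2\le\sigma_J^2+\eta^2/4+2(r+\ell_J).$$
At the end, either $|y_\nu|\ge1$ or $\nu=m^2$. Using (2), we obtain
$$1\le\mathbb E[y_\nu^2]+\eta^2\,\mathbb E[\nu]\le2\,\mathbb E\sum\big(r+\sigma_J^2+\eta^2+\ell_J\big)\le2\Big(\frac1\gamma+1\Big)D.\tag{5}$$
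Thus $D\ge\gamma/4$, which becomes $\gamma H/48$ after rescaling. **q.e.d.**

**Allowing cycles.** Drop the index $t$. After each rounding with $|y'|<1$, pass through one more state, which sends the agent to the corridor with probability $\eta^2$ and to copy $y'$ otherwise. The optimal values are unchanged, and $\mathbb E[\nu]\le m^2$. The episode is stopped by this coin with probability at most $\eta^2\mathbb E[\nu]$, so (5) still holds. There are now only $O(dm)$ exit states, so $m$ can be taken of order $\min\{H^{1/2},N\}/d$ once this quantity exceeds an absolute constant.

### B.2 Proof for Proposition 4

For an integer $R\ge1$, define a set of *thresholds* and a set of *test values*,
$$\Theta_R=\Big\{\frac12+\frac l{2R}:l=1,\dots,R\Big\},\qquad Y_R=\Theta_R-\frac1{4R}.$$
The two sets interlace in $(\frac12,1]$, with gaps $1/(4R)$.

In both constructions, the first step draws a random state, and the agent then chooses between actions A and B. The loss $\ell_J$ is the sum, over these states, of the probability of reaching the state and choosing the worse action, times the difference between the two action values.

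**Three or more exits.** Let $k=d-1$, and label the exits $0,\dots,k$. Set
$$R_1=\lfloor(48k\gamma)^{-1/2}\rfloor,\qquad R_e=\lfloor(48k\gamma\eta)^{-1/2}\rfloor\quad(e=2,\dots,k).$$
All of these are at least $1$. The first step draws $e\in\{1,\dots,k\}$ uniformly, and then $\theta\in\Theta_{R_e}$ uniformly.

- If $e=1$, action A pays $\eta^2\theta$ and leads to exit $0$. Action B leads to exit $1$ with probability $\eta$, and to exit $0$ otherwise.
- If $e\ge2$, action A leads to exit $1$ with probability $\theta$, and to exit $0$ otherwise. Action B leads to exit $e$.

There are no other rewards. For $y\in\prod_eY_{R_e}$, define the test profile
$$J^y=(0,\ \eta y_1,\ \eta y_1y_2,\ \dots,\ \eta y_1y_k).$$
Its entries and the value $v$ lie in $[0,\eta]$, and $r\le\eta^2$. So the right side of (2) is at most $3\gamma\eta^2$ for every option.

At state $(e,\theta)$, the advantage of B over A is $\beta_e(y_e-\theta)$, where $\beta_1=\eta^2$ and $\beta_e=\eta y_1\ge\eta/2$ for $e\ge2$. Suppose that two test vectors differ in coordinate $e$. Some threshold lies between their values in this coordinate, and at that threshold they call for opposite actions. Any option is wrong there with probability at least $\frac12$ for one of the two. Its loss for that profile is at least
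$$\frac12\cdot\frac1{kR_e}\cdot\frac{\beta_e}{4R_e}\ge3\gamma\eta^2 .$$
Each option therefore violates (2) for at most one test profile. There are $\prod_eR_e=\Omega_d(\gamma^{-(d-1)/2}m^{(d-2)/2})$ test profiles, so any smaller library satisfies (2) for one of them.

**Two exits.** Let $I=\lfloor\log_2m\rfloor$ and $R=\lfloor(213\gamma)^{-1/2}\rfloor\ge1$. The first step draws a scale $i\in\{0,\dots,I\}$ with probability $\rho_i=4^{i-I}/2$, and then $\theta\in2^{-i}\Theta_R$ uniformly. With the remaining probability it leads to exit $0$. Action A pays $\theta$ and leads to exit $1$. Action B pays nothing and leads to exit $0$.

The test profiles of scale $i$ are $J=(x,0)$ with $x\in2^{-i}Y_R$. For such a profile, A is optimal exactly when $\theta>x$. Put $u_i=2^{-i}\rho_i$. These numbers double with $i$, and $u_i\ge\eta^2/2$. Say that an option *serves* a test profile of scale $i$ if $\ell_J<u_i/(8R^2)$.

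No option serves two test profiles. To see this, let $x>x'$ have scales $i\le i'$, and consider the threshold $\theta=x'+2^{-i'}/(4R)$. It is drawn with probability $\rho_{i'}/R\ge\rho_i/R$, and $x-\theta\ge2^{-i}/(4R)$. An option that chooses B there with probability at least $\frac12$ loses at least $u_{i'}/(8R^2)$ at $x'$. Any other option loses at least $u_i/(8R^2)$ at $x$.

A library with fewer than $(I+1)R=\Omega(\gamma^{-1/2}\log(2m))$ options thus leaves some test profile $J=(x,0)$ unserved. Let $i$ be its scale. It remains to verify (2) for this profile.

Only thresholds of scale at most $i$ exceed $x$. Hence $g=v-x=\mathbb E(\theta-x)_+$ satisfies $g\le\min\{1,2u_i\}$. If an option takes action A with total probability $p$, then
$$\sigma_J^2=(1-p)g^2+p(x+g)^2\le2g+2px,$$
and so
$$r+\sigma_J^2\le4u_i+\mathbb E\big[(\theta+2x)\mathbf 1_{\mathrm A}\big].$$
We split the expectation into two parts.

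- If $\theta\le x/2$, then $\theta+2x\le5(x-\theta)$. These thresholds contribute at most $5\ell_J$.
- If $\theta>x/2$, then $\theta+2x\le5\theta$, and $\theta$ has scale at most $i+1$. These thresholds contribute at most $20u_i$.

Since $\eta^2\le2u_i$ and $u_i\le8R^2\ell_J$, every option in the library satisfies
$$r+\sigma_J^2+\eta^2\le5\ell_J+26u_i\le213R^2\ell_J\le\ell_J/\gamma,$$
which is (2). **q.e.d.**
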